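\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vct}[1]{\mathbf{#1}}
\DeclareMathOperator{\dist}{dist}

\title{Random Shadows of Totally Unimodular Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be an integer matrix whose subdeterminants are at most $\Delta$ in absolute value. Black and Criado proved that a uniformly random two dimensional projection of a full dimensional polytope $\{\vct{x} : A\vct{x} \leq \vct{b}\} \subseteq \R^n$ has $O(n^3\Delta^2)$ vertices in expectation. For all $n \geq 6$ and $\Delta \geq 1$, we construct such polytopes for which the expectation is $\Omega(n^{3/2}\Delta)$, and we lower the upper bound to $O(n^{3/2}\Delta^2)$. The worst case is therefore $\Theta(n^{3/2})$ for totally unimodular matrices, and more generally for each fixed $\Delta$. A second upper bound shows that our examples are optimal up to polylogarithmic factors whenever $\Delta \leq \sqrt{n}$.
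\end{abstract}

\maketitle

\section{Introduction}

Projecting a polytope onto a plane produces a polygon called a shadow. Its vertices record the solutions that become optimal as a linear objective turns in that plane. Their number is thus the complexity of a parametric linear program, and it controls the running time of the shadow simplex method of Gass and Saaty \cite{GassSaaty}.

Many of the known polynomial bounds on shadows require the polytope to be random. This is the case in the average case analysis of Borgwardt \cite{Borgwardt}, in the smoothed analysis of Spielman and Teng \cite{SpielmanTeng}, and in the analysis of perturbed right hand sides by Bach, Black, Huiberts, and Kafer \cite{ByTheBook}. For fixed polytopes there are strong exponential lower bounds, including recent ones of Black and Xue \cite{BlackXue}. In \cite{BlackCriado}, Black and Criado studied which parameters of a fixed polytope force a random shadow to be small.

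Following them, a \textbf{uniformly random shadow} of a polytope $P \subseteq \R^n$, $n \geq 2$, is its orthogonal projection onto a uniformly random two dimensional linear subspace. We write $s(P)$ for the expected number of vertices of this shadow. For a positive integer $\Delta$, we call an integer matrix \textbf{$\Delta$-bounded} if each of its square submatrices has determinant at most $\Delta$ in absolute value. The $1$-bounded matrices are the totally unimodular ones.

Polytopes defined by $\Delta$-bounded matrices are a standard test case for the simplex method. Dyer and Frieze \cite{DyerFrieze} proved that they have polynomial combinatorial diameter when $\Delta = 1$, and Bonifas, Di Summa, Eisenbrand, H\"ahnle, and Niemeier \cite{Bonifas} gave a bound polynomial in $n$ and $\Delta$. Brunsch and R\"oglin \cite{BrunschRoglin} and then Dadush and H\"ahnle \cite{DadushHahnle} found short paths by sampling shadows from specially designed distributions, in the latter case of expected length $O(n^3\Delta^2\log(n\Delta))$. For the uniform distribution, Corollary 1.6 of \cite{BlackCriado} gives $s(P) = O(n^3\Delta^2)$. That corollary comes with no lower bound. The cube has $s(P) = 2n$, and we know of no earlier totally unimodular family for which $s(P)$ is superlinear in $n$. Our first result provides one.

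\begin{theorem}
\label{thm:lower}
There is an absolute constant $c > 0$ with the following property. For all integers $n \geq 6$ and $\Delta \geq 1$, there is a simple full dimensional polytope $P = \{\vct{x} : A\vct{x} \leq \vct{b}\} \subseteq \R^n$ with $O(n + \Delta\sqrt{n})$ facets such that $A$ is $\Delta$-bounded and
\[ s(P) \geq c\, n^{3/2}\Delta. \]
\end{theorem}

The construction makes the optimal solution run along the same path on a cube many times. The idea of repeatedly traversing one substructure goes back to Zadeh's bad flow networks \cite{Zadeh}. The closest probabilistic use of it that we know is the smoothed lower bound for the successive shortest path algorithm by Brunsch, Cornelissen, Manthey, R\"oglin, and R\"osner \cite{SSP}. There an adversary picks a separate distribution for each cost. In our setting the costs are independent standard Gaussians, so all of the structure has to come from the constraints.

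We then show that the exponent $3/2$ cannot be raised.

\begin{theorem}
\label{thm:upper}
Let $P = \{\vct{x} : A\vct{x} \leq \vct{b}\} \subseteq \R^n$ be a polytope, where $A$ is $\Delta$-bounded and $\vct{b}$ is any real vector. Then $s(P) = O(n^{3/2}\Delta^2)$.
\end{theorem}

Here $P$ may be degenerate or lower dimensional. For example, the theorem gives the bound $O(n^{3/2})$ for every flow polytope with $n$ arcs, whatever its capacities and demands. Together the two theorems determine how far the bound of Black and Criado can be improved as a function of the dimension.

\begin{cor}
\label{cor:TU}
The supremum of $s(P)$ over all polytopes $P \subseteq \R^n$ with a totally unimodular constraint matrix is $\Theta(n^{3/2})$. The same holds for $\Delta$-bounded matrices for each fixed $\Delta$, with constants depending on $\Delta$.
\end{cor}

The proof in \cite{BlackCriado} estimates each normal cone separately, using only that its rays are far from being linearly dependent. Our proof also uses that all of the cones take their rays from the same matrix. It starts from a principle of Dadush and H\"ahnle \cite{DadushHahnle}: a density that changes slowly as one moves into a cone puts little mass near its facets. The Gaussian density changes too quickly along the rows of $A$ for this to give the right bound. We therefore approach it through a sequence of slowly changing densities, and we bound the error at each step by the Gaussian measure of a set $\{\vct{u} : \|A\vct{u}\|_\infty \leq t\}$. A different estimate for this measure improves the dependence on $\Delta$ at the price of logarithms.

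\begin{theorem}
\label{thm:upperlog}
Let $P$ be as in Theorem \ref{thm:upper}, and let $L = \log(2n\Delta)$. Then
\[ s(P) = O\big(n^{3/2}\Delta L + n\Delta^2 L^7\big). \]
\end{theorem}

Hence Theorem \ref{thm:lower} is tight in both parameters, up to a power of $\log n$, whenever $\Delta \leq \sqrt{n}$. When $n$ grows and $\Delta$ is much larger than $\sqrt{n}$, our bounds do not match.

Section \ref{sec:lower} contains the construction and the proof of Theorem \ref{thm:lower}. Section \ref{sec:upper} contains the proofs of the two upper bounds. All implied constants in those sections are absolute, and we make no attempt to optimize them.

\section{Large Average Shadows from Network Matrices}
\label{sec:lower}

We write $\varphi(\vct{c}) = (2\pi)^{-n/2}e^{-\|\vct{c}\|_2^2/2}$ for the standard Gaussian density, $[k] = \{1, \dots, k\}$, and $a^+ = \max(a,0)$. The normal cone of an edge $e$ is denoted by $\mathcal{N}_e$.

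Both the lower and the upper bounds start from the following known formula, which is the planar case of the projection formula of Affentranger and Schneider \cite{AffentrangerSchneider}. We include the short argument.

\begin{lem}
\label{lem:formula}
Let $P \subseteq \R^n$ be a full dimensional polytope. Then
\[ s(P) = 2\sqrt{2\pi} \sum_{e} \int_{\mathcal{N}_e} \varphi, \]
where the sum is over the edges of $P$ and the integrals use $(n-1)$-dimensional volume.
\end{lem}

\begin{proof}
The normal fan of a shadow is the intersection of the normal fan of $P$ with the plane of projection. Almost surely, this plane meets each normal cone of dimension at most $n-2$ only at the origin. The edges of the shadow then correspond to the edges $e$ for which the plane meets $\mathcal{N}_e$ in a ray. By rotational invariance, the plane meets the hyperplane spanned by $\mathcal{N}_e$ in a uniformly random line. Since $\mathcal{N}_e$ is pointed, this line meets it in a ray with probability twice the standard Gaussian measure of $\mathcal{N}_e$ within the hyperplane. That measure has density $\sqrt{2\pi}\,\varphi$.
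\end{proof}

Call an objective \textbf{tied} if it has more than one maximizer on $P$. To bound $s(P)$ from below, it suffices to find many tied objectives on a random line with a fixed direction.

\begin{lem}
\label{lem:line}
Let $P \subseteq \R^n$ be a full dimensional polytope, let $\vct{d}$ be a unit vector, and let $G$ be a standard Gaussian vector in $\vct{d}^\perp$. Let $X$ be the number of $t \in [-T,T]$ for which $G + t\vct{d}$ is tied. Then $s(P) \geq 2e^{-T^2/2}\,\E[X]$.
\end{lem}

\begin{proof}
The set of tied objectives is the union of the cones $\mathcal{N}_e$. If $e$ is orthogonal to $\vct{d}$, then the line almost surely misses $\mathcal{N}_e$. Otherwise, it meets $\mathcal{N}_e$ at most once. It does so with $|t| \leq T$ exactly when $G$ lies in the orthogonal projection of $\{\vct{c} \in \mathcal{N}_e : |\vct{d}^\intercal\vct{c}| \leq T\}$ onto $\vct{d}^\perp$. On this set, the projection does not increase volume, and it decreases squared norms by at most $T^2$. The probability of such a meeting is thus at most $e^{T^2/2}\sqrt{2\pi}\int_{\mathcal{N}_e}\varphi$. Now sum over $e$ and apply Lemma \ref{lem:formula}.
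\end{proof}

We will also use that degeneracy can only make shadows smaller.

\begin{lem}
\label{lem:perturb}
For each nonempty polytope $P = \{\vct{x} : A\vct{x} \leq \vct{b}\} \subseteq \R^n$, there is a full dimensional polytope $P' = \{\vct{x} : A\vct{x} \leq \vct{b}'\}$ with exactly $n$ tight inequalities at each vertex such that $s(P') \geq s(P)$.
\end{lem}

\begin{proof}
Take the lexicographic perturbation $\vct{b}' = \vct{b} + (\eps, \eps^2, \dots)$ for a small $\eps > 0$. Then $P'$ is full dimensional and nondegenerate, and each of its feasible bases is feasible for $P$. Hence the normal fan of $P'$ refines that of $P$, and the same holds after intersecting both fans with a plane.
\end{proof}

\subsection{The Construction}

Fix integers $n \geq 6$ and $r \geq 1$. Let $K$ be the largest integer with $2K^2 + 2K + 2 \leq n$, and set
\[ N = K^2, \qquad N' = n - N - 2K - 2 \geq N. \]
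We name the $n$ coordinates
\[ u, \quad q, \quad v_1, \dots, v_{N'}, \quad w_1, \dots, w_N, \quad y_1, \dots, y_K, \quad z_1, \dots, z_K, \]
and we use the abbreviations $W = w_1 + \dots + w_N$ and $p = q + W$.

The plan is as follows. As the objective coefficient of $u$ moves through an interval of length $O(Kr)$, the optimum passes through $Kr$ rounds. In a typical round, some $z_k$ holds $q$ in place while $y_k$ pulls $p$ upward, which moves $\vct{w}$ along a path on the cube $[0,1]^N$. Between rounds $q$ advances, and this resets $\vct{w}$. The coordinates $v_j$ are essentially copies of $ru$. They raise the standard deviation of the effective coefficient of $u$ to at least $Kr$, so that a random shadow sees all of the rounds with constant probability.

Split the set $[Kr]$ of rounds into the blocks $I_k = \{(k-1)r+1, \dots, kr\}$ for $k \in [K]$, and let $k(\sigma)$ be the index of the block containing $\sigma$. For $k \in [K]$ and $\sigma \in [Kr]$, define two affine functions of $u$ by
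\[ F_{k,\sigma} = \sum_{\tau \in I_k,\ \tau < \sigma} N + \sum_{\tau \in I_k,\ \tau \geq \sigma} (u - 2\tau N), \qquad H_{k,\sigma} = \sum_{\tau \in I_k,\ \tau < \sigma} \big(u - (2\tau+1)N\big). \]
Let $P_{n,r}$ be the polytope defined by
\begin{align}
y_k &\leq F_{k,\sigma}, & z_k &\geq H_{k,\sigma} && \text{for } k \in [K],\ \sigma \in [Kr], \label{eq:plain} \\
y_k &\leq F_{k,\sigma} + p - u + \sigma N, & z_k &\geq H_{k,\sigma} + q - \sigma N && \text{for } k \in [K],\ \sigma \in I_k, \label{eq:coupled}
\end{align}
together with
\[ 0 \leq w_i \leq 1, \qquad 0 \leq v_j - ru \leq 1, \qquad -R \leq u, q, y_k, z_k \leq R \]
for all $i$, $j$, and $k$. Here $R$ is sufficiently large in terms of $n$ and $r$. For fixed $k$, there are at most $r+1$ distinct functions $F_{k,\sigma}$ and at most $r+1$ distinct functions $H_{k,\sigma}$. The number of distinct inequalities is therefore $O(n + Kr)$. Taking $u = q = 0$, $w_i = v_j = 1/2$, $y_k = -R/2$, and $z_k = R/2$ gives an interior point, so $P_{n,r}$ is full dimensional.

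\begin{lem}
\label{lem:subdet}
The constraint matrix of $P_{n,r}$ is $6r$-bounded. For $r = 1$, it is totally unimodular.
\end{lem}

\begin{proof}
Append the identity to the constraint matrix. Up to sign, each row is then a single coordinate or one of the forms
\[ v_j - ru, \qquad y_k - au, \qquad z_k - au, \qquad y_k - p - a'u, \qquad z_k - q - a'u \]
with integers $0 \leq a \leq r$ and $0 \leq a' \leq r-1$. Consider the tree whose $n$ nodes are the linear forms
\[ 0, \quad v_j, \quad y_k, \quad z_k, \quad q, \quad q + w_1, \quad q + w_1 + w_2, \quad \dots, \quad p, \]
in which $v_j$, $y_k$, $z_k$, and $q$ are joined to $0$, and the nodes from $q$ to $p$ form a path. Its edges correspond to the coordinates other than $u$. After deleting the column of $u$, each row is the difference of two nodes, which is the signed incidence vector of a path in the tree. The remaining matrix is thus the transpose of a network matrix, and so it is totally unimodular \cite[Section 19.3]{Schrijver}. If $r = 1$, then $a' = 0$, and the same argument applies to the whole matrix once we join an extra node $u$ to $0$.

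For general $r$, it suffices to bound the determinant of a nonsingular $n \times n$ submatrix $B$, because we appended the identity. View the rows of $B$, with the column of $u$ deleted, as $n$ edges on the $n$ nodes above, where the row $u$ becomes a loop at $0$. These rows have rank $n-1$, so they form a connected multigraph with exactly one cycle. Expand $\det B$ along the column of $u$. The cofactor of a row is $\pm 1$ if the row lies on the cycle and is $0$ otherwise. Each entry in the column of $u$ is at most $r$ in absolute value, and it is nonzero only for edges with an endpoint in $\{0, p, q\}$. A cycle has at most six such edges, so $|\det B| \leq 6r$.
\end{proof}

Next we identify the points visited during a round.

\begin{lem}
\label{lem:round}
Let $\sigma \in [Kr]$ and $\vct{w} \in [0,1]^N$. Set
\[ q = \sigma N, \qquad u = 2\sigma N + W, \qquad y_k = F_{k,\sigma}, \qquad z_k = H_{k,\sigma} \qquad \text{for all } k \in [K], \]
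and choose any $v_j \in [ru, ru+1]$. The resulting point lies in $P_{n,r}$ and satisfies $p - u + \sigma N = 0$. It stays in $P_{n,r}$ if we lower any of the $y_k$ to $-R$ or raise any of the $z_k$ to $R$.
\end{lem}

\begin{proof}
Each upper bound on $y_k$ in \eqref{eq:plain} and \eqref{eq:coupled} is a sum over $\tau \in I_k$ of one entry from the triple $(u - 2\tau N,\ p - \tau N,\ N)$. Each lower bound on $z_k$ is formed in the same way from the triples $(0,\ q - \tau N,\ u - (2\tau+1)N)$. At our point, with $\ell = \sigma - \tau$, these two triples equal
\[ (2\ell N + W,\ \ell N + W,\ N) \qquad \text{and} \qquad (0,\ \ell N,\ (2\ell-1)N + W). \]
Recall that $0 \leq W \leq N$. For $\ell \geq 1$, the minimum of the first triple and the maximum of the second are both attained at the last entry. For $\ell \leq 0$, both are attained at the first entry. These are exactly the entries used by $F_{k,\sigma}$ and $H_{k,\sigma}$, so all of the inequalities \eqref{eq:plain} and \eqref{eq:coupled} hold. The other claims are immediate for large $R$.
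\end{proof}

Every linear objective can be written uniquely in the form
\begin{equation}
\label{eq:objective}
\mu u + \chi q + \sum_{j=1}^{N'} \gamma_j (v_j - ru) - \sum_{i=1}^{N} \theta_i w_i + \sum_{k=1}^{K} (\alpha_k y_k - \beta_k z_k).
\end{equation}
For $\sigma \in [Kr]$, define
\[ \Lambda_\sigma = \sum_{\tau \geq \sigma} \alpha_{k(\tau)}^+ - \sum_{\tau < \sigma} \beta_{k(\tau)}^+, \]
where $\tau$ ranges over $[Kr]$. This is the coefficient of $u$ in $\sum_k (\alpha_k^+ F_{k,\sigma} - \beta_k^+ H_{k,\sigma})$. The following lemma produces a tie from a round $\sigma$ and a coordinate $w_i$. Apart from the value of $\mu$, it places conditions on only four coefficients.

\begin{lem}
\label{lem:tie}
Let $\sigma \in [Kr]$, $i \in [N]$, and $k = k(\sigma)$. Suppose that $|\chi| \leq 1$, $1 \leq \theta_i \leq 2$, and $\alpha_k, \beta_k \geq 3$. If $\mu = \theta_i - \Lambda_\sigma$, then the objective \eqref{eq:objective} is tied on $P_{n,r}$.
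\end{lem}

\begin{proof}
We have $0 \leq \theta_i \leq \alpha_k$ and $0 \leq \theta_i + \chi \leq \beta_k$. Nonnegative combinations of \eqref{eq:plain} and \eqref{eq:coupled} therefore give
\begin{align*}
\alpha_k y_k &\leq \alpha_k F_{k,\sigma} + \theta_i (p - u + \sigma N), \\
-\beta_k z_k &\leq -\beta_k H_{k,\sigma} - (\theta_i + \chi)(q - \sigma N)
\end{align*}
on $P_{n,r}$. For $\ell \neq k$, bound $\alpha_\ell y_\ell$ by $\alpha_\ell F_{\ell,\sigma}$ if $\alpha_\ell \geq 0$ and by $|\alpha_\ell| R$ otherwise. Likewise, bound $-\beta_\ell z_\ell$ by $-\beta_\ell H_{\ell,\sigma}$ if $\beta_\ell \geq 0$ and by $|\beta_\ell| R$ otherwise. Substitute all of these bounds into \eqref{eq:objective} and use $p = q + W$. The terms in $q$ cancel, and the objective is at most a constant plus
\[ (\mu + \Lambda_\sigma - \theta_i)\,u + \sum_{j=1}^{N} (\theta_i - \theta_j) w_j + \sum_{j=1}^{N'} \gamma_j (v_j - ru). \]
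The first term vanishes by assumption, and the rest is at most $\sum_j (\theta_i - \theta_j)^+ + \sum_j \gamma_j^+$.

Now apply Lemma \ref{lem:round} with the following choices. For $j \neq i$, let $w_j = 1$ if $\theta_j < \theta_i$ and $w_j = 0$ otherwise. Let $v_j - ru$ be $1$ if $\gamma_j > 0$ and $0$ otherwise. Lower $y_\ell$ to $-R$ when $\alpha_\ell < 0$, and raise $z_\ell$ to $R$ when $\beta_\ell < 0$. For every value of $w_i \in [0,1]$, we obtain a point of $P_{n,r}$ at which each inequality used above is tight. All of these points are maximizers.
\end{proof}

What is left is to count the ties along a random line.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $r = \max(1, \lfloor \Delta/6 \rfloor)$, so that $r \geq \Delta/12$. By Lemma \ref{lem:subdet}, the constraint matrix of $P_{n,r}$ is $\Delta$-bounded. Let $\vct{d}$ be the normalization of the vector with entry $1$ at $u$, entry $r$ at each $v_j$, and $0$ elsewhere. Let $G$ be a standard Gaussian vector in $\vct{d}^\perp$, and write the objective $G + t\vct{d}$ in the form \eqref{eq:objective}. Then
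\[ \mu = t\sqrt{1 + r^2N'}, \]
while $\chi$ and all of the $\theta_i$, $\alpha_k$, and $\beta_k$ are independent standard Gaussians that do not depend on $t$.

Call a pair $(\sigma, i) \in [Kr] \times [N]$ good if, for $k = k(\sigma)$,
\[ |\chi| \leq 1, \qquad \theta_i \in [1,2], \qquad \alpha_k, \beta_k \in [3,4], \qquad \sum_{\ell \neq k} (\alpha_\ell^+ + \beta_\ell^+) \leq 2K. \]
The last sum has mean at most $K$, so the last condition has probability at least $1/2$ by Markov's inequality. By independence, each pair is good with probability at least an absolute constant $c_0 > 0$.

By Lemma \ref{lem:tie}, a good pair gives a tie at $\mu = \theta_i - \Lambda_\sigma$. At this tie, $|\mu| \leq 2 + r(8 + 2K) \leq 12Kr$. Since $\sqrt{1 + r^2N'} \geq Kr$, it follows that $|t| \leq 12$. Moreover, distinct good pairs almost surely give distinct values of $\mu$. Indeed, the $\theta_i$ are almost surely distinct, and if $(\sigma, i)$ and $(\sigma', i')$ are good with $\sigma < \sigma'$, then
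\[ \Lambda_\sigma - \Lambda_{\sigma'} \geq \alpha_{k(\sigma)} \geq 3 > |\theta_i - \theta_{i'}|. \]
Lemma \ref{lem:line} with $T = 12$ now yields
\[ s(P_{n,r}) \geq 2e^{-72} c_0 \cdot KrN = \Omega(n^{3/2}\Delta), \]
because $K = \Theta(\sqrt{n})$ and $N = K^2$. Finally, Lemma \ref{lem:perturb} makes the polytope simple without changing its constraint matrix.
\end{proof}

\section{Average Shadows from Small Dual Variables}
\label{sec:upper}

Throughout this section, $A$ is $\Delta$-bounded and $G$ is a standard Gaussian vector in $\R^n$. By Lemma \ref{lem:perturb}, we may assume that $P = \{\vct{x} : A\vct{x} \leq \vct{b}\}$ is full dimensional with exactly $n$ tight inequalities at each vertex. The normal cone of a vertex is then $\{B^\intercal\lambda : \lambda \geq 0\}$, where $B$ is the submatrix of tight rows. Almost every objective $\vct{c}$ has a unique representation $\vct{c} = B^\intercal\lambda$ of this kind, and the $\lambda_i$ are its optimal basic dual variables. We count the small ones by
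\[ \nu_\eps(\vct{c}) = |\{i \in [n] : \lambda_i \leq \eps\}|. \]

\begin{lem}
\label{lem:density}
The limit $D = \lim_{\eps \to 0} \E[\nu_\eps(G)]/\eps$ exists, and $s(P) \leq \sqrt{2\pi n}\,\Delta D$.
\end{lem}

\begin{proof}
Fix a vertex with matrix $B$ and an index $i$. On its normal cone, $\lambda_i = \vct{g}^\intercal\vct{c}$, where $\vct{g}$ is column $i$ of $B^{-1}$. By Cramer's rule, $\|\vct{g}\|_2 \leq \sqrt{n}\,\Delta$. The facet $\lambda_i = 0$ of the cone is $\mathcal{N}_e$ for an edge $e$ at the vertex. The part of the cone with $\lambda_i \leq \eps$ is swept out by translating this facet by up to $\eps$ times row $i$ of $B$, and it has thickness $\eps/\|\vct{g}\|_2$. By dominated convergence, its Gaussian measure divided by $\eps$ tends to $\|\vct{g}\|_2^{-1}\int_{\mathcal{N}_e}\varphi$. When we sum over all vertices and indices, each edge occurs twice. Hence $D$ exists and
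\[ D \geq \frac{2}{\sqrt{n}\,\Delta} \sum_e \int_{\mathcal{N}_e}\varphi = \frac{s(P)}{\sqrt{2\pi n}\,\Delta} \]
by Lemma \ref{lem:formula}.
\end{proof}

We will bound $D$ by a quantity that does not involve $\vct{b}$ or the normal fan. For $t > 0$, define
\[ S_t = \{\vct{u} \in \R^n : \|A\vct{u}\|_\infty \leq t\}, \qquad \psi(t) = -\log \Pr[G \in S_t]. \]
Since $A$ has rank $n$, the set $S_t$ is an origin symmetric convex body. We state the two estimates we need, deduce the theorem from them, and then prove them in turn.

\begin{prop}
\label{prop:transfer}
For every $t_0 > 0$, with $t_\ell = 2^\ell t_0$,
\[ D = O\Big( nt_0 + \sum_{\ell \geq 0} (\ell+1)^4\, t_\ell\, \psi(t_\ell) \Big). \]
\end{prop}

\begin{prop}
\label{prop:smallball}
For every $h \geq 2$, we have $\psi(9h\Delta) = O\big(n\,(\log(h)/h)^{3/2}\big)$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $t_0 = 18\Delta$. By Proposition \ref{prop:smallball}, $\psi(t_\ell) = O(n(\ell+1)^{3/2}2^{-3\ell/2})$. The series in Proposition \ref{prop:transfer} is then $O(n\Delta)$, so $D = O(n\Delta)$. Lemma \ref{lem:density} gives $s(P) = O(n^{3/2}\Delta^2)$.
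\end{proof}

To prove Proposition \ref{prop:transfer}, we flatten the Gaussian density along the rows of $A$. Define
\[ V_t(\vct{c}) = \max_{\vct{u} \in S_t} \Big( \vct{c}^\intercal\vct{u} - \tfrac12\|\vct{u}\|_2^2 \Big) = \tfrac12\|\vct{c}\|_2^2 - \tfrac12\dist(\vct{c}, S_t)^2, \qquad \varphi_t = (2\pi)^{-n/2}e^{-V_t}. \]
We control the total mass of $\varphi_t$ with the functional Santal\'o inequality, due to Ball \cite{Ball} and extended by Artstein-Avidan, Klartag, and Milman \cite{AKM}. It states that if $U : \R^n \to \R \cup \{\infty\}$ is even and convex with $0 < \int e^{-U} < \infty$, and $U^*(\vct{c}) = \sup_{\vct{u}} (\vct{c}^\intercal\vct{u} - U(\vct{u}))$, then
\begin{equation}
\label{eq:santalo}
\int_{\R^n} e^{-U} \int_{\R^n} e^{-U^*} \leq (2\pi)^n.
\end{equation}
The use of \eqref{eq:santalo} to bound the distance from a Gaussian vector to a symmetric set, as in the next lemma, also goes back to \cite{AKM}.

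\begin{lem}
\label{lem:flatten}
The functions $\varphi_t$ have the following properties.
\begin{itemize}
\item[(i)] If $t \leq t'$, then $\varphi \leq \varphi_{t'} \leq \varphi_t$.
\item[(ii)] For each row $\vct{a}$ of $A$ and each $x \in \R$, we have $\varphi_t(\vct{c} + x\vct{a}) \leq e^{t|x|}\varphi_t(\vct{c})$.
\item[(iii)] We have $\int_{\R^n}\varphi_t \leq e^{\psi(t)}$, and consequently $\E[\dist(G, S_t)^2] \leq 2\psi(t)$.
\end{itemize}
\end{lem}

\begin{proof}
Property (i) holds because $S_t \subseteq S_{t'}$, and (ii) holds because $|\vct{a}^\intercal\vct{u}| \leq t$ on $S_t$. For (iii), let $U(\vct{u})$ be $\|\vct{u}\|_2^2/2$ on $S_t$ and $\infty$ elsewhere. Then $U^* = V_t$ and $\int e^{-U} = (2\pi)^{n/2}e^{-\psi(t)}$, so \eqref{eq:santalo} gives the first bound. Since $\int\varphi_t = \E[\exp(\dist(G, S_t)^2/2)]$, the second bound follows from Jensen's inequality.
\end{proof}

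The mass $e^{\psi(t)}$ can be exponentially large, so a direct comparison of expectations under $\varphi$ and $\varphi_t$ would be too wasteful. We compare exponential moments instead, for which this factor becomes an additive error. Let
\[ M(t, \eps, \beta) = \log \int_{\R^n} e^{\beta\nu_\eps(\vct{c})}\varphi_t(\vct{c})\, d\vct{c}. \]
By H\"older's inequality, $M$ is convex in $\beta$. Under $\varphi_t$, a dual variable conditioned to lie in $[0,\eps]$ is almost uniform there when $t\eps$ is small. This lets us trade a smaller threshold $\eps$ for a smaller exponent $\beta$.

\begin{lem}
\label{lem:thinning}
Let $0 < \eps' \leq \eps$, and suppose that $t\eps \leq \eta$ and $0 < \beta \leq \eta$. Then
\[ M(t, \eps', \beta) \leq M(t, \eps, \beta'), \qquad \text{where } \beta' = e^{2\eta}\,\frac{\eps'}{\eps}\,\beta. \]
\end{lem}

\begin{proof}
Let $f(x) = \varphi_t(\vct{c} + x\vct{a})$ for a row $\vct{a}$ and any $\vct{c}$. By Lemma \ref{lem:flatten}(ii), any two values of $f$ on $[0,\eps]$ are within a factor $e^\eta$ of each other. Since $e^\beta - 1 \leq \beta e^\eta$,
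\[ (e^\beta - 1)\int_0^{\eps'} f \leq \beta' \int_0^\eps f \leq (e^{\beta'} - 1)\int_0^\eps f. \]
Adding $\int_0^\infty f$ to both sides gives
\begin{equation}
\label{eq:onecoordinate}
\int_0^\infty e^{\beta\mathbf{1}[x \leq \eps']} f(x)\, dx \leq \int_0^\infty e^{\beta'\mathbf{1}[x \leq \eps]} f(x)\, dx.
\end{equation}
The contribution of the normal cone with matrix $B$ to $\exp M(t, \eps', \beta)$ is
\[ |\det B| \int_{\lambda \geq 0} \varphi_t(B^\intercal\lambda) \prod_{i=1}^n e^{\beta\mathbf{1}[\lambda_i \leq \eps']}\, d\lambda. \]
Changing $\lambda_i$ moves $B^\intercal\lambda$ along a row of $A$. By Fubini's theorem and \eqref{eq:onecoordinate}, we may replace the factors of the product by $e^{\beta'\mathbf{1}[\lambda_i \leq \eps]}$ one at a time without decreasing the integral. Summing over the cones proves the lemma.
\end{proof}

We now increase $t$ and decrease $\eps$ together, in such a way that the losses $e^{2\eta}$ have a bounded product.

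\begin{proof}[Proof of Proposition \ref{prop:transfer}]
For $\ell \geq 0$, set
\[ \eta_\ell = \frac{1}{4(\ell+1)^2}, \qquad \eps_\ell = \frac{\eta_\ell}{t_\ell}, \qquad M_\ell = M(t_\ell, \eps_\ell, \eta_\ell), \qquad D_\ell = \frac{M_\ell}{\eta_\ell\eps_\ell}. \]
By Lemma \ref{lem:flatten}(i) and Jensen's inequality, $M_\ell \geq \eta_\ell\,\E[\nu_{\eps_\ell}(G)]$. As $\eps_\ell \to 0$, it follows that $D \leq \sup_\ell D_\ell$.

Since $\nu_\eps \leq n$, Lemma \ref{lem:flatten}(iii) gives $M_0 \leq \eta_0 n + \psi(t_0)$. Hence
\[ D_0 \leq 4nt_0 + 16\,t_0\psi(t_0). \]
For the inductive step, let $\beta' = e^{2\eta_\ell}\eta_{\ell+1}\eps_{\ell+1}/\eps_\ell$. Then $\beta' \leq e^{1/2}\eta_\ell/2 < \eta_\ell$. Applying Lemma \ref{lem:flatten}(i), Lemma \ref{lem:thinning} with $\eta = \eta_\ell$, and convexity in that order, we find
\begin{align*}
M_{\ell+1} &\leq M(t_\ell, \eps_{\ell+1}, \eta_{\ell+1}) \leq M(t_\ell, \eps_\ell, \beta') \\
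&\leq \frac{\beta'}{\eta_\ell} M_\ell + \Big(1 - \frac{\beta'}{\eta_\ell}\Big) M(t_\ell, \eps_\ell, 0) \leq \frac{\beta'}{\eta_\ell} M_\ell + \psi(t_\ell),
\end{align*}
where the last step is Lemma \ref{lem:flatten}(iii). Dividing by $\eta_{\ell+1}\eps_{\ell+1}$ yields
\[ D_{\ell+1} \leq e^{2\eta_\ell} D_\ell + 32(\ell+2)^4\, t_\ell\,\psi(t_\ell). \]
Since $\prod_{\ell \geq 0} e^{2\eta_\ell} = e^{\pi^2/12} < 3$, iterating this inequality completes the proof.
\end{proof}

\subsection{Gaussian Measure from Rounding}

To show that $S_t$ has large Gaussian measure, we cover the likely values of $G$ by few translates of it. When $A$ is totally unimodular, the Hoffman--Kruskal theorem \cite[Section 19.1]{Schrijver} rounds any point to an integer point while changing each row by at most $1$. The next lemma is a substitute for general $\Delta$.

\begin{lem}
\label{lem:rounding}
There is a map $\Phi : \Z^{n+1} \to \R^n$ such that for each $\vct{z} \in \R^n$, some $\xi \in \Z^{n+1}$ satisfies
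\[ \vct{z} - \Phi(\xi) \in S_2 \qquad \text{and} \qquad \|\xi\|_1 \leq 2\Delta\|\vct{z}\|_1. \]
\end{lem}

\begin{proof}
For $\vct{v} \in \Z^n$ and $j \in \Z$, define $\Phi(\vct{v}, j) = j\vct{v}/(\Delta\|\vct{v}\|_1)$ if $\vct{v} \neq \vct{0}$, and let $\Phi(\vct{0}, j) = \vct{0}$.

Let $\tilde{A}$ be $A$ with the identity appended, which is still $\Delta$-bounded. The polytope
\[ \{\vct{y} : \lfloor \tilde{A}\vct{z} \rfloor \leq \tilde{A}\vct{y} \leq \lceil \tilde{A}\vct{z} \rceil\} \]
contains $\vct{z}$ and lies in one closed orthant. The $1$-norm is linear on it, so it has a vertex $\vct{y}$ with $\|\vct{y}\|_1 \leq \|\vct{z}\|_1$. By construction, $\vct{z} - \vct{y} \in S_1$. By Cramer's rule, $d\vct{y} \in \Z^n$ for some $d \in [\Delta]$. Take $\xi = (d\vct{y}, \lfloor \Delta\|\vct{y}\|_1 \rfloor)$, so that $\|\xi\|_1 \leq 2\Delta\|\vct{z}\|_1$. Then $\Phi(\xi)$ is obtained from $\vct{y}$ by rounding its $1$-norm down to a multiple of $1/\Delta$, and hence $\|\vct{y} - \Phi(\xi)\|_1 \leq 1/\Delta$. The entries of $A$ are at most $\Delta$ in absolute value, so $\vct{y} - \Phi(\xi) \in S_1$.
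\end{proof}

We turn this covering into a bound on $\psi$ using Anderson's inequality \cite{Anderson}: no translate of an origin symmetric convex set has larger standard Gaussian measure than the set itself.

\begin{lem}
\label{lem:entropy}
Let $h \geq 2$, and let $Z$ be a measurable function of $G$ with $G - Z \in S_{h\Delta}$. Then
\[ \psi(3h\Delta) \leq \frac{3(n+1)}{h^2} + \frac{4\log h}{h}\,\E[\|Z\|_1]. \]
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:rounding} to $Z/(h\Delta)$, and let $\Xi$ be the first suitable $\xi$ in a fixed enumeration of $\Z^{n+1}$. Then $\|\Xi\|_1 \leq 2\|Z\|_1/h$ and $G \in h\Delta\,\Phi(\Xi) + S_{3h\Delta}$. By Anderson's inequality, $\Pr[\Xi = \xi] \leq e^{-\psi(3h\Delta)}$ for every $\xi$.

Let $\rho = h^{-2}$. The weights
\[ \omega(\xi) = \Big(\frac{1-\rho}{1+\rho}\Big)^{n+1}\rho^{\|\xi\|_1} \]
sum to $1$ over $\Z^{n+1}$, so $\E[\omega(\Xi)] \leq e^{-\psi(3h\Delta)}$. By Jensen's inequality,
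\[ \psi(3h\Delta) \leq -\E[\log\omega(\Xi)] = (n+1)\log\frac{1+\rho}{1-\rho} + 2\log(h)\,\E[\|\Xi\|_1]. \]
To finish, note that $\log\frac{1+\rho}{1-\rho} \leq 3\rho$ for $\rho \leq 1/4$.
\end{proof}

One application of this lemma gives decay of order $\log(h)/h$, which just fails to make the series in Proposition \ref{prop:transfer} converge. We obtain faster decay by feeding this first estimate back into the lemma. Alternating between coverings and small ball estimates in this way is in the spirit of Kuelbs and Li \cite{KuelbsLi} and Li and Linde \cite{LiLinde}.

\begin{proof}[Proof of Proposition \ref{prop:smallball}]
First take $Z = G$ in Lemma \ref{lem:entropy}. Since $\E[\|G\|_1] \leq n$, we get $\psi(3h\Delta) = O(n\log(h)/h)$. Next let $Z$ be the difference between $G$ and its nearest point in $S_{3h\Delta}$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:flatten}(iii),
\[ \E[\|Z\|_1] \leq \sqrt{n\,\E[\|Z\|_2^2]} \leq \sqrt{2n\,\psi(3h\Delta)} = O\big(n\sqrt{\log(h)/h}\big). \]
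Lemma \ref{lem:entropy} for this $Z$, with $3h$ in place of $h$, gives the claimed bound.
\end{proof}

\subsection{Near Tightness for Growing Subdeterminants}

One factor of $\Delta$ in Theorem \ref{thm:upper} comes from starting the iteration at a scale $t_0$ of order $\Delta$. We can start much lower by using that the rows of a $\Delta$-bounded matrix are long in only a few directions.

\begin{lem}
\label{lem:smallballlog}
Let $L = \log(2n\Delta)$ and $T = 4\Delta\sqrt{nL}$. Then $\psi(t) = O(L^2 + nL^2/t^2)$ for all $t \geq 1$, and $\psi(t) \leq T^2/t^2$ for all $t \geq T$.
\end{lem}

\begin{proof}
Note that $L \geq \log 4 > 1$. By Theorem 2 of Lee, Paat, Stallknecht, and Xu \cite{LPSX}, an integer matrix with $n$ columns, rank $n$, and all $n \times n$ subdeterminants at most $\Delta$ in absolute value has at most $(n^2+n)\Delta^2/2$ distinct nonzero rows up to sign. Thus $S_t$ is defined by at most $n^2\Delta^2 = e^{2L}/4$ rows, each of norm at most $\sqrt{n}\,\Delta$. For $t \geq T$, a union bound gives
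\[ \Pr[G \notin S_t] \leq \tfrac12\exp\big(2L - 8Lt^2/T^2\big) \leq \tfrac12\exp\big(-6t^2/T^2\big). \]
Since $-\log(1-x) \leq 2x$ for $0 \leq x \leq 1/2$, this proves the second claim.

For the first claim, choose rows $\vct{a}_1, \dots, \vct{a}_n$ greedily, so that $\vct{a}_j$ is a row farthest from the span of the earlier ones, and let $d_j$ be its distance to that span. Then $d_1 \geq \dots \geq d_n$. By the Cauchy--Binet formula,
\[ d_j^{2j} \leq (d_1 \cdots d_j)^2 \leq \binom{n}{j}\Delta^2 \leq \Big(\frac{en}{j}\Big)^j\Delta^2. \]
Hence $d_j^2 \leq e^3n/j$ whenever $j \geq L$. Let
\[ j = \min\big(n, \lceil L + 16e^3nL/t^2 \rceil\big), \qquad E = \operatorname{span}(\vct{a}_1, \dots, \vct{a}_j). \]
Every row of $A$ has squared distance at most $t^2/(16L)$ from $E$. Indeed, the distance is $0$ if $j = n$ and is at most $d_j$ otherwise.

Write $G = G' + G''$ with independent parts $G' \in E$ and $G'' \in E^\perp$. Each row $\vct{a}$ satisfies $\Pr[|\vct{a}^\intercal G''| > t/2] \leq 2e^{-2L}$, so $G'' \in S_{t/2}$ with probability at least $1/2$. With probability at least $e^{-2Lj}$, all $j$ coordinates of $G'$ in an orthonormal basis of $E$ are at most $e^{-L}$ in absolute value. In that event, $\|AG'\|_\infty \leq n\Delta e^{-L} = 1/2 \leq t/2$. Therefore $\psi(t) \leq \log 2 + 2Lj$, which is the first claim.
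\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upperlog}]
Apply Proposition \ref{prop:transfer} with $t_0 = L$, and note that $1 \leq t_0 \leq T$. The first index with $t_\ell \geq T$ is $O(L)$. By Lemma \ref{lem:smallballlog}, the terms before that index sum to $O(nL + L^6T)$, and the remaining terms sum to $O(L^4T)$. Thus $D = O(nL + \sqrt{n}\,\Delta L^7)$, and Lemma \ref{lem:density} completes the proof.
\end{proof}

The term quadratic in $\Delta$ is not needed when $n$ is fixed. The simplices spanned by the origin and the tight rows at each vertex have disjoint interiors and volume at least $1/n!$. By Cramer's rule, they all lie in $\{B_0^\intercal\lambda : \|\lambda\|_\infty \leq 1\}$, where $B_0$ is an $n \times n$ submatrix of $A$ of largest absolute determinant. Hence $P$ has at most $2^n n!\,\Delta$ vertices. The lower bound $n^{3/2}\Delta$ is therefore of the right order when either parameter is fixed, and it is of the right order up to logarithms when $\Delta \leq \sqrt{n}$. We do not know whether $s(P) = O(n^{3/2}\Delta)$ holds for all $n$ and $\Delta$.

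\end{document}
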